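# WEIGHTED MINIMAX PROPERTIES OF LOCALIZED HERMITE SERIES ESTIMATES OF A DENSITY

Claude

*Autonomous unpublished manuscript*

A density $f$ on the line with $\|(x-D)^rf\|_2\le L$, and its derivatives of order $p<r$, are estimated by localized Hermite series. Here $r$ is an integer and $L$ exceeds the least possible radius. The error is the MISE with a weight $w(x)\sim|x|^{2a}$, $a<r-p$. Put $\theta=2(r-p)/(2r+1)$ and $a_*=\theta(2r-1)/4$. The minimax risk is shown to have order $n^{-\theta}$, $n^{-\theta}(\log n)^{\theta/2}$ or $n^{-4(r-p-a)/(2r+3)}$ according as $a<a_*$, $a=a_*$ or $a>a_*$. The exact constant is found in the first two cases. One estimate, which does not depend on $r$, $L$, $p$ or $w$, attains all these rates and constants. More general regular weights and the derivatives of the characteristic function are also treated.

**1. Introduction.** Let $X_1,\dots,X_n$ be i.i.d. with density $f$. Schwartz [16] estimated $f$ by partial sums of its empirical Hermite series. Walter [18, Theorem 1] proved that if $(x-D)^rf\in L^2$, the $p$th derivative of this estimate has MISE $O(n^{p/r+5/(6r)-1})$. Greblicki and Pawlak [12] later reached the rate $n^{-2(r-p)/(2r+1)}$ with Hermite series. Data-driven versions and matching lower bounds were developed by Belomestny, Comte and Genon-Catalot [1], Comte, Duval and Sacko [5], and Brenner Miguel and Johannes [3].

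On ordinary Sobolev classes the exact constant is known as well, following Pinsker [14]. See Golubev [11], Rigollet [15] and Efromovich [7], and Efromovich [6] for simultaneous estimation of derivatives. All these results concern the unweighted error.

The exponent cannot be improved further, but the conclusion can. Walter's hypothesis controls the tails of $f$ as well as its smoothness. We show that under this hypothesis alone the optimal rate persists when the squared error is multiplied by a growing weight. Within a wide class of regular weights we determine exactly which ones allow this, and we find the minimax constant for each of them. For the other weights in the class we find the minimax rate. At the critical power we also find the constant; beyond it the constant is left open.

This yields the minimax rates for derivatives of the characteristic function, the second problem of [18]. We know of no earlier determination of these weighted risks. The nearest results are the changes of rate caused by tails under unweighted $L^q$ losses, due to Juditsky and Lambert-Lacroix [13] and Goldenshluger and Lepski [10], and the weighted uniform bounds for kernel estimates in [9].

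Partial sums of the Hermite series are not adequate for this purpose. We therefore cut $f$ into pieces, expand each piece, and shrink its coefficients in blocks. The shrinkage rule is the penalized Stein rule, as in [7] and [15]. Blocks localized in both position and frequency are familiar from wavelet methods [4]. The sharp lower bound adapts the priors of [14] and [11] and uses the van Trees inequality [8].

Section 2 collects facts on Hermite functions. Section 3 gives the estimate, the main theorem and the upper bounds, and Section 4 gives the lower bounds. Characteristic functions are treated in Section 5 and partial sums in Section 6. The inequality for the shrinkage rule is proved in the Appendix.

**2. Properties of Hermite functions.** Let $h_j$ be the orthonormal Hermite functions; the classical formulas used here are in [17]. Write $\|\cdot\|$ for the $L^2$ norm, $\langle x\rangle=(1+x^2)^{1/2}$ and $\xi_j=(2j+1)^{1/2}$. Since $(x-D)h_j=(2j+2)^{1/2}h_{j+1}$, a function $g=\sum a_jh_j$ satisfies

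$$\|g\|_{(m)}^2:=\|(x-D)^mg\|^2=\sum_j\mu_m(j)a_j^2,\qquad \mu_m(j)=\prod_{i=1}^m(2j+2i).\tag{1}$$

Note that $\mu_m(j)\ge\xi_j^{2(m-l)}\mu_l(j)$ for $l\le m$. Let $\mathcal H^m$ be the Hilbert space with norm (1). The recurrence formulas give

$$\|g\|_{(m)}\asymp\sum_{i+l\le m}\|x^iD^lg\|.\tag{2}$$

For $m\ge1$, weak convergence in $\mathcal H^m$ implies convergence in $L^2$. It then implies convergence in $L^1$, because $\int_{|x|>T}|g|\le(2/T)^{1/2}\|xg\|$.

We also need an inequality with constant one:

$$\|x^mg\|^2+\|D^mg\|^2\le\|g\|_{(m)}^2,\qquad m\ge1.\tag{3}$$

To see it, use the Gaussian window transform $Vg(y,\eta)=(2\pi)^{-1/2}\int g(x)h_0(x-y)e^{-i\eta x}dx$. The generating function of the $h_j$ gives

$$Vh_j=(2\pi2^jj!)^{-1/2}(y-i\eta)^je^{-(y^2+\eta^2)/4-iy\eta/2}.$$

Polar coordinates then give $\iint(y^2+\eta^2)^m|Vg|^2=\|g\|_{(m)}^2$. The marginals of $|Vg|^2$ are the convolutions of $h_0^2$ with the squared moduli of $g$ and of its unitary Fourier transform. So (3) follows from $(y^2+\eta^2)^m\ge y^{2m}+\eta^{2m}$ and Jensen's inequality.

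Mehler's formula gives $\sum_je^{-t\xi_j^2}h_j^2(x)=(2\pi\sinh2t)^{-1/2}e^{-x^2\tanh t}$. Taking $t=\Omega^{-2}$, we get

$$\sum_{\xi_j\le\Omega}h_j^2(x)\le\Omega\qquad\text{for all }x\text{ and all }\Omega>0.\tag{4}$$

Taking $t=u\Omega^{-2}$ and using the continuity theorem for Laplace transforms, we get

$$\Omega^{-1}\sum_jF(\xi_j/\Omega)h_j^2(x)\to\frac1\pi\int_0^\infty F\qquad\text{as }\langle x\rangle/\Omega\to0,\tag{5}$$

for each continuous $F$ of compact support on $[0,\infty)$.

Finally, for $r\ge1$ the least value $L_0$ of $\|f\|_{(r)}$ among densities is attained at a positive density $f_*$, and

$$L_0^{-2}=\frac{\pi^{1/2}}{2^{r-1}(r-1)!}\int_0^1\frac{(1-u)^{r-1}}{(1-u^2)^{1/2}}\,du.\tag{6}$$

Indeed, put $c_j=\int h_j$. Schwarz's inequality gives $1\le\|f\|_{(r)}^2\sum c_j^2/\mu_r(j)$, with equality when $f$ is proportional to $\sum c_jh_j/\mu_r(j)$. Now $1/\mu_r(j)=\{2^r(r-1)!\}^{-1}\int_0^1u^j(1-u)^{r-1}du$. By Mehler's formula, $\sum u^jc_jh_j>0$ and $\sum u^jc_j^2=2\pi^{1/2}(1-u^2)^{-1/2}$. This proves both claims.

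**3. Weighted rates of convergence of the estimate and its derivatives.** For $n\ge3$ put

$$\varepsilon=1/\log n,\qquad\Lambda=\exp\{(\log n)^{1/2}\}.$$

Thus $\Lambda$ grows faster than every power of $1/\varepsilon$ and more slowly than every power of $n$. Fix a real $\chi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\chi^2(t-k)=1$, and set

$$\chi_k(x)=\chi(\varepsilon^{-1}\operatorname{arsinh}x-k),\quad I_k=[\sinh((k-1)\varepsilon),\sinh((k+1)\varepsilon)],\quad\rho_k=\cosh k\varepsilon.$$

Then $\sum\chi_k^2=1$, $\chi_k$ is supported in $I_k$, and almost every point lies in two of the $I_k$. There are $O(\varepsilon^{-2})$ indices with $\rho_k\le n$, and

$$e^{-\varepsilon}\le\langle x\rangle/\rho_k\le e^\varepsilon\ \text{ on }I_k,\qquad|D^i\chi_k|\le C_i(\varepsilon\rho_k)^{-i}.\tag{7}$$

The Hermite coefficients $a_{kj}$ of $g_k=\chi_kf$ are estimated by $\hat a_{kj}=n^{-1}\sum_i\chi_k(X_i)h_j(X_i)$. For $b=0,1,\dots$ define

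$$B_b=\{j:e^{b\varepsilon}\le\xi_j<e^{(b+1)\varepsilon}\},\qquad\nu_{kb}=\max\{\rho_k,e^{(b+1)\varepsilon}\},$$

$$T_{kb}=\frac1{n^2}\sum_i\chi_k^2(X_i)\sum_{j\in B_b}h_j^2(X_i)+\frac{\varepsilon^3\nu_{kb}}{n^2}\Big\{\sum_i\chi_k^2(X_i)+\Lambda\Big\}.\tag{8}$$

Put $\hat\lambda_{kb}=(1-T_{kb}/\sum_{j\in B_b}\hat a_{kj}^2)_+$ if $\nu_{kb}\le n$ and the denominator is positive. Otherwise put $\hat\lambda_{kb}=0$. The estimate is the finite sum

$$\hat f_n=\sum_k\chi_k\hat g_k,\qquad\hat g_k=\sum_b\hat\lambda_{kb}\sum_{j\in B_b}\hat a_{kj}h_j.\tag{9}$$

Fix integers $0\le p<r$ and a number $L>L_0$. Let $\mathcal F$ be the set of densities with $\|f\|_{(r)}\le L$, and put

$$s=r-p,\qquad\theta=2s/(2r+1).$$

Throughout, $n$ is large. Constants $c,C>0$ and $o(1)$ terms are uniform in $f\in\mathcal F$ and in $k$. Write

$$e_k=\hat g_k-g_k,\qquad m_k=\int\chi_k^2f+\Lambda/n,\qquad G_k=\|g_k\|_{(r)}^2+\varepsilon^41\{\rho_k\le n\}.$$

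Then $\hat f_n-f=\sum\chi_ke_k$. By (2) and (7),

$$G_k\le C\varepsilon^{-2r},\qquad\sum_{\rho_k>\Lambda}G_k\le C.\tag{10}$$

LEMMA 1. *Let $q$ be an integer with $0\le q<r$. For every $k$,*

$$E\|e_k\|_{(q)}^2\le C\rho_k^{-2(r-q)}G_k.\tag{11}$$

*Suppose $\rho_k\le\Omega\le n$. Let $\lambda_j\in[0,1]$ be nonrandom, constant on each $B_b$, and zero when $\nu_{kb}>\Omega$. Then*

$$\begin{aligned}E\|e_k\|_{(q)}^2\le{}&(1+C\varepsilon)\sum_j\mu_q(j)\Big\{(1-\lambda_j)^2a_{kj}^2+\frac{\lambda_j^2}n\int\chi_k^2h_j^2f\Big\}\\&+C\varepsilon\,\Omega^{2q+1}m_k/n+C\varepsilon^4\Omega^{-2(r-q)}.\end{aligned}\tag{12}$$

The proof is in the Appendix. Take $\lambda_j=1$ whenever $\nu_{kb}\le\Omega$ and use (4), or use (11) if $\Omega<\rho_k$. This gives

$$E\|e_k\|_{(q)}^2\le C\Omega^{-2(r-q)}G_k+C\Omega^{2q+1}m_k/n,\qquad0<\Omega\le n.\tag{13}$$

Call a continuous weight $w\ge0$ *regular* if it is positive and $O(|x|^{2s})$ for large $|x|$, and if $w(x')/w(x)\to1$ whenever $|x|\to\infty$ and $x'/x\to1$. It follows that $w(x')\asymp w(x)$ when $|x|$ is large and $x'/x$ stays in a compact subset of $(0,\infty)$. Every continuous $w\ge0$ with $w\sim|x|^{2a}$ as $|x|\to\infty$, $a\le s$, is regular.

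Define

$$R_n=\inf_{\hat g}\sup_{f\in\mathcal F}E\int w(\hat g-f^{(p)})^2,\qquad\hat R_n=\sup_{f\in\mathcal F}E\int w(\hat f_n^{(p)}-f^{(p)})^2,$$

where the infimum is over all estimates. With $W=w^{1/\theta}$ and $y_n=n^{2/(2r+3)}$, put

$$M_n^2=\int_{|x|\le y_n}W^2\langle x\rangle^{-2r}dx,\qquad\psi_n=(M_n/n)^\theta,\qquad S_n=\sup_{|x|\ge y_n}\frac{w(x)}{|x|^{2s}}.\tag{14}$$

Let $M_\infty=\lim M_n$, and set

$$a_*=\frac{\theta(2r-1)}4,\qquad P=\frac{2r+1}{2p+1}\Big\{\frac s{\pi(r+p+1)(2r+1)}\Big\}^\theta.$$

THEOREM 1. *Let $0\le p<r$ be integers, let $L>L_0$, and let $w$ be regular.*

(i) *$R_n\asymp\hat R_n\asymp\psi_n+S_n$. The rate $n^{-\theta}$ is attainable if and only if $\int w^{2/\theta}\langle x\rangle^{-2r}dx<\infty$.*

(ii) *If this integral is finite, in particular if $w\sim|x|^{2a}$ with $a<a_*$, then*

$$R_n\sim\hat R_n\sim Pn^{-\theta}\sup_{f\in\mathcal F}\big(L^2-\|f\|_{(r)}^2\big)^{1-\theta}\Big(\int w^{1/\theta}f\Big)^\theta.$$

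(iii) *If $w\sim|x|^{2a_*}$, then*

$$R_n\sim\hat R_n\sim PQ_1^{1-\theta}\Big(\frac{4Q_2\log n}{2r+3}\Big)^{\theta/2}n^{-\theta},$$

*where $Q_1=(2p+1)(L^2-L_0^2)/(r+p+1)$ and $Q_2=s(L^2-L_0^2)/(r+p+1)$.*

(iv) *If $w\sim|x|^{2a}$ with $a_*<a<s$, then $R_n\asymp\hat R_n\asymp n^{-4(s-a)/(2r+3)}$.*

Part (iv) follows from (i), since in that case $\psi_n\asymp S_n\asymp y_n^{2a-2s}$. We prove the upper bounds here and the lower bounds in Section 4.

*Preliminaries.* In cases (ii) and (iii) we have $S_n=o(\psi_n)$. To see this, note that $y_n^{2a_*-2s}=n^{-\theta}$. In (ii) the integral of $W^2\langle\cdot\rangle^{-2r}$ between $x$ and $2x$ tends to zero, so $w=o(|x|^{2a_*})$. In (iii), $W\sim|x|^{r-1/2}$ and $M_n^2\sim2\log y_n\to\infty$.

Let $w_k=\max_{I_k}w$, and for fixed $t>0$ let $\Omega_k(t)=t(w_k/\psi_n)^{1/(2s)}$. Then

$$w_k=t^{-2s}\psi_n\Omega_k(t)^{2s},\qquad w_k\Omega_k(t)^{2p+1}/n=t^{2p+1}\psi_nw_k^{1/\theta}/M_n.\tag{15}$$

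If $\rho_k\le y_n$, then $\Omega_k(t)\le Ct\,n^{1/(2r+1)}y_n\le n$.

Consider any set of indices with $\rho_k\le y_n/2$, and let $I$ be the union of their intervals. We claim that

$$\sum w_k^{1/\theta}m_k\le\int_IWf+o(M_n),\qquad\int_IWf\le C\Big(\int_IW^2\langle x\rangle^{-2r}\Big)^{1/2}\le CM_n.\tag{16}$$

The second statement is Schwarz's inequality. For the first, regularity gives $w_k^{1/\theta}\le(1+o(1))W+o(1)$ on $I_k$, and also $w_k^{1/\theta}\le CM_n\rho_k^{r-1/2}$. The terms $\Lambda/n$ in $m_k$ therefore contribute at most $C\varepsilon^{-2}\Lambda M_ny_n^{-2}=o(M_n)$.

Put $U=y_n/\Lambda^2$ in case (iii) and $U=\Lambda$ otherwise. We split $\sum\chi_ke_k$ according as $\rho_k>U$ or $\rho_k\le U$.

*The outer pieces.* For $\rho_k>U$ the derivatives of $\chi_k$ are bounded. Use (13) with $\Omega=\Omega_k(A)$, $A$ fixed, when $\rho_k\le y_n/2$, and use (11) for the other $k$. By (10), (15) and (16),

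$$\begin{aligned}E\int w\Big(D^p\sum_{\rho_k>U}\chi_ke_k\Big)^2&\le C\sum_{\rho_k>U}w_kE\|e_k\|_{(p)}^2\\&\le C\psi_n\{A^{-2s}+A^{2p+1}(M_n'/M_n+o(1))\}+CS_n.\end{aligned}\tag{17}$$

Here $C$ does not depend on $A$, and $M_n'$ is defined like $M_n$ but over $U/2\le|x|\le y_n$. The bound is always $O(\psi_n+S_n)$. In (ii) $M_n'\to0$, and in (iii) $M_n'^2=O(\log\Lambda)=o(M_n^2)$. Since $A$ is arbitrary, the left side of (17) is $o(\psi_n)$ in both cases.

*The inner pieces.* For $\rho_k\le U$ take $\Omega_k=\max\{\Omega_k(t),\Lambda\rho_k\}\le n$. The second entry can be the larger only if $\rho_k\le\Lambda$. This needs checking only in (iii), where for $\Lambda<\rho_k\le U$

$$(\Omega_k(t)/\rho_k)^{2r+1}\asymp M_n^{-1}(y_n/\rho_k)^{r+3/2}\ge\Lambda^{2r+3}/M_n.$$

The indices for which the second entry is the larger contribute at most $n^{-1+o(1)}=o(\psi_n)$ to the next sum. So (15) and (16) give

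$$\sum_{\rho_k\le U}w_k\Omega_k^{2p+1}\frac{m_k}n\le t^{2p+1}\psi_n\{V_n(f)+o(1)\},\qquad V_n(f)=\frac1{M_n}\int_{|x|\le y_n}Wf\le C.\tag{18}$$

Apply (12) with $q=p$ and $\Omega=\Omega_k$. For $j\in B_b$ choose

$$\lambda_j=1\ \text{ if }\nu_{kb}\le\varepsilon\Omega_k,\qquad\lambda_j=\{1-(\nu_{kb}/\Omega_k)^s\}_+\ \text{ otherwise}.$$

Since $\varepsilon\Omega_k>\rho_k$, blocks of the second kind have $\xi_j<\nu_{kb}\le e^\varepsilon\xi_j$. Thus $\lambda_j=\{1-(\xi_j/\Omega_k)^s\}_++O(\varepsilon)$, and $\lambda_j=0$ for $\xi_j\ge\Omega_k$. By (4) and (5), uniformly on $I_k$,

$$\sum_j\mu_p(j)\lambda_j^2h_j^2(x)=(\kappa+o(1))\Omega_k^{2p+1},$$

where

$$\kappa=\frac1\pi\int_0^1u^{2p}(1-u^s)^2du=\frac{2s^2}{\pi(2p+1)(r+p+1)(2r+1)}.$$

With (18), this controls the variance terms.

For the bias, let $\Pi_k$ be the projection onto the $h_j$ with $\xi_j>N_k:=\varepsilon\Lambda\rho_k/2$. We have $1-\lambda_j\le(e^\varepsilon\xi_j/\Omega_k)^s$, and $\lambda_j=1$ for $\xi_j\le N_k$. Hence

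$$w_k\sum_j\mu_p(j)(1-\lambda_j)^2a_{kj}^2\le e^{2s\varepsilon}t^{-2s}\psi_n\|\Pi_k(x-D)^rg_k\|^2.$$

Fix $\phi\in C_c^\infty$ and write

$$(x-D)^rg_k=(-1)^r\chi_k(D^rf-\phi)+z_k.$$

The remainder $z_k$ is a combination of $\chi_k\phi$ and of terms $(D^i\chi_k)x^lD^mf$ with $i+l+m\le r$ and $m<r$. By (2) and (7), $\|z_k\|_{(1)}\le C_\phi\varepsilon^{-r-1}\rho_k$. Therefore

$$\|\Pi_kz_k\|\le\|z_k\|_{(1)}/N_k\le C_\phi\varepsilon^{-r-2}/\Lambda.$$

There are $O(\varepsilon^{-2})$ inner indices, and $\sum\chi_k^2=1$. It follows that

$$\sum_{\rho_k\le U}\|\Pi_k(x-D)^rg_k\|^2\le\|D^rf-\phi\|^2+o(1).$$

By approximation this holds for every fixed $\phi\in L^2$.

Now differentiate $\sum_{\rho_k\le U}\chi_ke_k$ by Leibniz's rule. By Schwarz's inequality and (3), the leading part satisfies

$$\int w\Big(\sum\chi_kD^pe_k\Big)^2\le\sum w_k\|e_k\|_{(p)}^2.$$

If $p\ge1$, the remaining part has weighted mean square at most $C\varepsilon^{-2p}\sum w_kE\|e_k\|_{(p-1)}^2$. By (10), (13), (18) and $\Omega_k\ge\Lambda$, this is $O(\varepsilon^{-2p-2r-2}\Lambda^{-2}\psi_n)=o(\psi_n)$. The last two terms of (12) contribute $O(\varepsilon\psi_n)$ in total. Thus, for fixed $t>0$ and $\phi\in L^2$,

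$$E\int w\Big(D^p\sum_{\rho_k\le U}\chi_ke_k\Big)^2\le\psi_n\{t^{-2s}\|D^rf-\phi\|^2+\kappa t^{2p+1}V_n(f)+o(1)\}.\tag{19}$$

Together with (17), this proves $\hat R_n\le C(\psi_n+S_n)$.

*The constants.* In cases (ii) and (iii), choose $f_n\in\mathcal F$ at which the risk is within $o(\psi_n)$ of $\hat R_n$. Every subsequence has a further subsequence along which $f_n\to f$ weakly in $\mathcal H^r$ and

$$\|D^r(f_n-f)\|^2\to q_1,\qquad\|x^r(f_n-f)\|^2\to q_2,\qquad V_n(f_n)\to V.$$

The limit $f$ belongs to $\mathcal F$. By (3) and weak convergence,

$$q_1+q_2\le\limsup\|f_n-f\|_{(r)}^2\le L^2-\|f\|_{(r)}^2\le L^2-L_0^2.$$

The estimate does not depend on $t$ or $\phi$. We may therefore take $\phi=D^rf$ in (19) and then optimize $t$. Along the subsequence,

$$\limsup\hat R_n/\psi_n\le\inf_{t>0}(t^{-2s}q_1+\kappa t^{2p+1}V)=Pq_1^{1-\theta}V^\theta.$$

In (ii) the functional $g\mapsto\int Wg$ is bounded on $\mathcal H^r$. Hence $V=M_\infty^{-1}\int Wf$, and the stated upper bound follows.

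In (iii), $M_n\to\infty$, so for each fixed $T$

$$V_n(f_n)\le o(1)+(1+T^{-2})^{r/2}\{\|x^r(f_n-f)\|+\|1_{|x|>T}\,x^rf\|\}.$$

Hence $V\le q_2^{1/2}$. Subject to $q_1+q_2\le L^2-L_0^2$, the product $q_1^{1-\theta}q_2^{\theta/2}$ is largest at $(Q_1,Q_2)$. Since $M_n^2\sim4\log n/(2r+3)$, the upper bounds are proved.

REMARK. The case $w=1$ is the problem of Walter's Theorem 1, and there (ii) adds the exact constant to the known optimal rate. For $r=3$ and $p=1$, Walter's bound is $O(n^{-7/18})$ and the optimal unweighted rate is $n^{-4/7}$. Theorem 1 shows that $n^{-4/7}$ still holds with the weight $\langle x\rangle^{2a}$ exactly when $2a<10/7$.

**4. Lower bounds for arbitrary estimates.** We use the van Trees inequality [8] in the following form. Suppose the density is affine in a real parameter $\vartheta$, with bounded score, and the sample has Fisher information at most $I$. Suppose $\vartheta$ has a compactly supported $C^1$ prior density with Fisher information $I_0$. Then every estimate of $\vartheta$ has Bayes mean square error at least $(I+I_0)^{-1}$. With independent parameters we apply this to each one, conditionally on the others.

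LEMMA 2. *Let $Q>0$ and let $f_n$ be densities with $\limsup\|f_n\|_{(r)}^2<L^2-Q$. Let $J_n$ be a union of a bounded number of compact intervals on which $wf_n>0$. Put*

$$H_n=\int_{J_n}Wf_n,\qquad d_n(x)=\{H_n/(nW(x))\}^{1/(2r+1)}.$$

*Suppose that, uniformly on $J_n$,*

$$\langle x\rangle d_n\to0,\qquad nf_nd_n\to\infty,\qquad Wf_n=O(H_n).$$

*Suppose also that $\log w$ and $\log f_n$ are uniformly continuous on $J_n$, uniformly in $n$. Then $R_n\ge(P+o(1))Q^{1-\theta}(H_n/n)^\theta$.*

PROOF. Fix $\eta>0$ and an integer $N\ge2$. Take $\omega\in C_c^\infty(-\eta,1+\eta)$ with $0\le\omega\le1$ and $\omega=1$ on $[0,1]$. Put

$$\phi_j(y)=D\{\omega(y)2^{1/2}\sin(\pi jy)/(\pi j)\}.$$

These functions have integral zero and equal $2^{1/2}\cos\pi jy$ on $[0,1]$. Also $\|D^l\phi_j\|^2/(\pi j)^{2l}\to\|\omega\|^2\in[1,1+2\eta]$ as $j\to\infty$.

For $1\le j<N$ let $\gamma_j^2=(N/j)^s-1$, and define

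$$A=\frac1{1+2\eta}\sum_j\gamma_j^2\|D^r\phi_j\|^2,\qquad B=\frac1{1+2\eta}\sum_j\frac{(\pi j)^{2p}}{\|\phi_j\|^2+(1+\eta)\gamma_j^{-2}}.$$

Put $\beta=(A/Q)^{1/(2r+1)}$. Fill each component of $J_n$ from the left with as many adjacent intervals $[x_i,x_i+(1+2\eta)\delta_i]$ as will fit, where $\delta_i=\beta d_n(x_i)$. By the hypotheses, the numbers $\kappa_i=W(x_i)f_n(x_i)\delta_i/H_n$ satisfy

$$\max\kappa_i\to0,\qquad\sum\kappa_i\to(1+2\eta)^{-1}.$$

Let $\vartheta_{ij}/\gamma_j$ be i.i.d. with a symmetric, compactly supported $C^1$ density of variance one and information at most $1+\eta$. A smoothly truncated and rescaled normal density will do. Set

$$f_\vartheta=f_n+\sum_iu_i,\qquad u_i(x)=\Big\{\frac{f_n(x_i)}{n\delta_i}\Big\}^{1/2}\sum_j\vartheta_{ij}\phi_j\Big(\frac{x-x_i}{\delta_i}-\eta\Big).$$

Since $nf_nd_n\to\infty$, we have $u_i=o(f_n)$ uniformly. So $f_\vartheta$ is a density, and the information in the sample about $\vartheta_{ij}$ is $\|\phi_j\|^2+o(1)$.

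Since $\langle x_i\rangle\delta_i\to0$, we have uniformly

$$\|u_i\|_{(r)}^2=\beta^{-2r-1}\kappa_i\Big\{\Big\|\sum_j\vartheta_{ij}D^r\phi_j\Big\|^2+o(1)\Big\}.$$

The functions $(x-D)^ru_i$ are independent, centered and disjointly supported. Hence $\|f_\vartheta\|_{(r)}^2$ has mean $\|f_n\|_{(r)}^2+Q+o(1)$ and variance $O(\max\kappa_i)$. Thus $f_\vartheta\in\mathcal F$ with prior probability tending to one.

The $D^p\phi_j$ are orthogonal on $[0,1]$, with norms $(\pi j)^p$. By Bessel's inequality, any estimate $\hat g$ yields estimates $\hat\vartheta_{ij}$ such that

$$\int w(\hat g-f_\vartheta^{(p)})^2\ge(1-o(1))\Big(\frac{H_n}n\Big)^\theta\beta^{-2p-1}\sum_{i,j}\kappa_i(\pi j)^{2p}(\hat\vartheta_{ij}-\vartheta_{ij})^2.$$

Truncating $\hat\vartheta_{ij}$ to the range of $\vartheta_{ij}$ preserves this inequality and makes the last sum bounded. The event $f_\vartheta\notin\mathcal F$ therefore contributes $o(1)$ to the mean of that sum. The van Trees inequality now gives

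$$\liminf(n/H_n)^\theta R_n\ge\beta^{-2p-1}B=Q^{1-\theta}BA^{\theta-1}.$$

Let $N\to\infty$ and then $\eta\to0$. We obtain

$$\frac A{(\pi N)^{2r+1}}\to\frac1\pi\int_0^1u^{2r}(u^{-s}-1)\,du=\frac s{\pi(r+p+1)(2r+1)},$$

$$\frac B{(\pi N)^{2p+1}}\to\frac1\pi\int_0^1u^{2p}(1-u^s)\,du=\frac s{\pi(r+p+1)(2p+1)}.$$

Thus $BA^{\theta-1}\to P$. ∎

For (ii), fix a density $f$ with $\|f\|_{(r)}<L$ and a positive $Q<L^2-\|f\|_{(r)}^2$. Apply Lemma 2 with $f_n=f$ and with $J_n=J$ a fixed finite union of compact intervals in $\{wf>0\}$. Let $J$ exhaust this open set, and take the supremum over $Q$ and $f$.

For (iii), fix $Q\in(0,Q_1)$. Cutting off $f_*$ and normalizing gives a compactly supported density $f_0$ with $\|f_0\|_{(r)}^2<L_0^2+Q_1-Q$. Let $J_n=\{\Lambda\le|x|\le y_n/\Lambda^2\}$. Choose a smooth $\zeta_n$ with values in $[0,1]$, equal to one on $J_n$, supported in $\{\Lambda/2\le|x|\le2y_n/\Lambda^2\}$, and satisfying $|D^i\zeta_n|\le C_i|x|^{-i}$. Put

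$$b_n=Q_2^{1/2}M_n^{-1}|x|^{-r-1/2}\zeta_n,\qquad f_n=\Big(1-\int b_n\Big)f_0+b_n.$$

Then $\int b_n\to0$ and $\|x^rb_n\|^2\to Q_2$, while the other terms of $(x-D)^rb_n$ tend to zero in $L^2$. So $\lim\|f_n\|_{(r)}^2<L^2-Q$. Also $H_n\sim Q_2^{1/2}M_n$, and on $J_n$

$$(|x|d_n)^{2r+1}\asymp M_n(|x|/y_n)^{r+3/2}\to0,\qquad nf_nd_n\asymp(|x|d_n)^{-2r}\to\infty.$$

The remaining hypotheses of Lemma 2 hold because $f_n$ is a multiple of $|x|^{-r-1/2}$ on $J_n$ and $W\sim|x|^{r-1/2}$. Letting $Q\uparrow Q_1$ proves (iii).

Part (i) needs a cruder construction. Fix $x_0\ge3$ such that $w>0$ for $|x|\ge x_0/2$.

LEMMA 3. *Let $b\ge0$ satisfy $\|b\|_{(r)}\le K$. Let $[x_i-d_i,x_i+d_i]$ be finitely many disjoint intervals with $|x_i|\ge x_0$ and $d_i\le1/|x_i|$. Suppose the numbers $\alpha_i>0$ satisfy $\sum\alpha_i^2d_i^{1-2r}\le K$, and that $\max(\alpha_i,n\alpha_i^2d_i)\le Kb$ on the $i$th interval. Then*

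$$R_n\ge c_K\sum w(x_i)\alpha_i^2d_i^{1-2p}.$$

PROOF. Take a nonzero $\phi\in C_c^\infty(-1,1)$ of integral zero. For $|\vartheta_i|\le1$ put

$$f_\vartheta=\Big(1-\eta\int b\Big)f_*+\eta b+\eta^2\sum\vartheta_i\alpha_i\phi\Big(\frac{x-x_i}{d_i}\Big).$$

We have $\int b\le CK$ and $\|\phi((\cdot-x_i)/d_i)\|_{(r)}^2\le Cd_i^{1-2r}$. So for a small $\eta>0$ depending on $K$, every $f_\vartheta$ lies in $\mathcal F$ and $f_\vartheta\ge\eta b/2$. The information about each $\vartheta_i$ is then bounded. Bessel's inequality and the van Trees inequality, with a fixed prior on $[-1,1]$, give the result. ∎

We apply Lemma 3 twice. First let $|y|\ge y_n$. Take $d_i=1/(2|y|)$ and $\alpha_i=|y|^{-r-1/2}$, and place a number of order $y^2$ of intervals between $y$ and $2y$. Let $b(x)=|y|^{-r-1/2}\zeta(x/y)$, where $0\le\zeta\in C_c^\infty(0,3)$ equals one on $[1,2]$. Since $n\alpha_id_i\le1$, the lemma gives $R_n\ge cw(y)|y|^{-2s}$. Hence $R_n\ge cS_n$.

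It remains to show that $R_n\ge c\psi_n$. By (ii) we may assume $M_n\to\infty$. Put

$$v=W\langle x\rangle^{-2r}/M_n,\qquad d=\{M_n/(nW)\}^{1/(2r+1)},\qquad J=\{x_0\le|x|\le y_n:|x|d(x)\le1\}.$$

Where $|x|d>1$ we have $W<M_n|x|^{2r+1}/n$. Such points contribute at most $2M_n^2/(2r+3)$ to the integral in (14). Thus $\int_JWv\ge M_n/2$ for large $n$.

By Vitali's covering lemma there are finitely many disjoint intervals, with centers $x_i\in J$ and radii $d_i=d(x_i)$, whose triples cover the compact set $J$. Regularity of $w$ gives $\sum d_iW(x_i)v(x_i)\asymp M_n$.

Let $b$ be the convolution of $v1_{|x|\le2y_n}$ with a fixed smooth density supported in $[-1,1]$. Then $\|b\|_{(r)}\le C$ by (2), and $b\ge cv(x_i)$ on the $i$th interval. With $\alpha_i^2=v(x_i)/(nd_i)$ we find

$$\alpha_i=v(x_i)(\langle x_i\rangle d_i)^r\le Cv(x_i),\qquad\alpha_i^2d_i^{1-2r}=\frac{d_iW(x_i)v(x_i)}{M_n},\qquad w(x_i)d_i^{2s}=\psi_n.$$

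Lemma 3 gives $R_n\ge c\psi_n$. This completes the proof of Theorem 1.

**5. Rates of convergence for the characteristic function.** Write $\tilde g(u)=\int e^{iux}g(x)\,dx$. By Plancherel's theorem,

$$\|D^m(\tilde g-\tilde f)\|^2=2\pi\int x^{2m}|g-f|^2.$$

Conversely, any $L^2$ estimate of $D^m\tilde f$ gives an estimate of $f$ by inversion, division by $(ix)^m$, and taking the real part. So Theorem 1 applies with $p=0$ and $w=x^{2m}$. Here $a_*=(r-1)/2+1/(4r+2)$. This is never an integer, and $m<a_*$ exactly when $r>2m$.

COROLLARY 1. *Let $0\le m<r$ be integers and let $L>L_0$. If $r>2m$, the minimax MISE over $\mathcal F$ for the $m$th derivative of the characteristic function is asymptotic to*

$$2\pi Pn^{-2r/(2r+1)}\sup_{f\in\mathcal F}\big(L^2-\|f\|_{(r)}^2\big)^{1/(2r+1)}\Big(\int|x|^{m(2r+1)/r}f\Big)^{2r/(2r+1)},$$

*with $P$ evaluated at $p=0$. If $r\le2m$, it has order $n^{-4(r-m)/(2r+3)}$. In both cases it is attained, in the stated sense, by differentiating the Fourier transform of* (9).

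REMARK. Corollary 1 of [18] gives $O(n^{m/r+5/(6r)-1})$, which loses a power of $n$ with each derivative. In fact derivatives of order less than $r/2$ cost nothing in rate. For $r=3$ and $m=1$, the bound $n^{-7/18}$ becomes $n^{-6/7}$.

**6. Comparison with partial sums.** Let $f_{n,q}=\sum_{j\le q}\{n^{-1}\sum_ih_j(X_i)\}h_j$ be the estimate of [16] and [18].

THEOREM 2. *Let $p$, $r$ and $L$ be as in Theorem 1, and let $w=\langle x\rangle^{2a}$ with $0<a<s$. Then, uniformly in nonrandom $q$,*

$$\sup_{f\in\mathcal F}E\int w(f_{n,q}^{(p)}-f^{(p)})^2\ge cn^{-2(s-a)/(2r+1-2a)}.$$

PROOF. Let $\Pi$ be the projection onto $h_0,\dots,h_q$. Put $N=(2q+2r)^{1/2}$ and $y=KN$, where $K$ is a large constant. Take a nonzero $\zeta\ge0$ in $C_c^\infty(0,1)$. For $i=0,1$ put

$$b_i=\eta y^{1/2-r}\zeta(y(x-y)-i),\qquad f_i=\Big(1-\int b_i\Big)f_*+b_i.$$

For small fixed $\eta$, both $f_i$ lie in $\mathcal F$. Their difference $u$ is supported in $[y,\infty)$, with $\|u\|\asymp y^{-r}$ and $\|D^pu\|\asymp y^p\|u\|$. By (1) and (3),

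$$\|\Pi u\|^2=\int u\,\Pi u\le y^{-1}\|u\|\,\|x\Pi u\|\le K^{-1}\|u\|\,\|\Pi u\|.$$

Hence $\|D^p\Pi u\|\le N^p\|u\|/K$. For large $K$ this gives $\int w\{D^p(u-\Pi u)\}^2\ge cN^{2a-2s}$. The squared bias is therefore at least $cN^{2a-2s}$ at one of the $f_i$.

For the variance, put $k_z=\sum_{j\le q}h_j(z)h_j$. By (4) and (5), $k_z(z)=\|k_z\|^2\asymp N$ for $|z|\le1$ and large $N$. It follows that $\|D^pk_z\|^2\ge cN^{2p+1}$; for $p\ge1$ use the interpolation inequality $\|g\|_\infty\le C\|g\|^{1-1/(2p)}\|D^pg\|^{1/(2p)}$. Since $w\ge1$, the integrated variance at $f_*$ is at least

$$n^{-1}(E\|D^pk_{X_1}\|^2-L_0^2)\ge cN^{2p+1}/n$$

for large $N$. The larger of the bias and variance bounds has at least the stated order. ∎

The exponent in Theorem 2 is smaller than $\theta$. So for every $0<a\le a_*$, partial sums of nonrandom length miss the minimax rate by a power of $n$.

## APPENDIX

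We prove Lemma 1. Since $g_k$ is supported in $I_k$, (2) gives $\|g_k\|_{(q)}\le C\rho_k^{q-r}\|g_k\|_{(r)}$. This proves (11) when $\rho_k>n$, for then $e_k=-g_k$. Assume from now on that $\rho_k\le n$.

Put $\sigma^2=n^{-1}\sup\chi_k^2f$. For large $n$,

$$\sigma^2\le\varepsilon^{14}(\Omega m_k/n+\Omega^{-2r})\qquad\text{for all }\Omega>0.\tag{a-1}$$

Indeed, Sobolev's inequality on intervals of length $\delta$ gives

$$\|g\|_\infty\le C\Big(\delta^{-1}\int|g|+\delta^{r-1/2}\|D^rg\|\Big).$$

Apply it with $g=\chi_k^2f$ and $\delta^{-1}=\varepsilon^{15}\Omega$. Then use $\|D^rg\|\le C\varepsilon^{-r}$, $m_k\ge\Lambda/n$, and

$$\Omega^{1/2-r}/n\le\Lambda^{-1/2}(\Lambda\Omega/n^2+\Omega^{-2r}).$$

Fix a nonempty block with $\nu=\nu_{kb}\le n$, and write $T=T_{kb}$ and $\hat\lambda=\hat\lambda_{kb}$. Let

$$F(x)=\chi_k(x)(h_j(x))_{j\in B_b},\qquad Y=n^{-1}\sum_iF(X_i),\qquad\alpha=EY,\qquad Z=Y-\alpha.$$

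Let $z$ be the component of $Z$ along $\alpha$, or along any fixed direction if $\alpha=0$. Put $v=E|F(X_1)|^2/n$ and $u=\nu m_k/n$. By (4), $|F|^2\le\nu\chi_k^2$. Therefore

$$E|Z|^2\le v\le u,\qquad\nu/n^2\le u/\Lambda,\qquad ET=v+\varepsilon^3u.$$

By orthonormality, the component of $Z$ in any direction has variance at most $\sigma^2$. Moreover $v-E|Z|^2=|\alpha|^2/n\le\sigma^2$.

We use Bousquet's inequality [2] in the following form. Let $S$ be a sum of i.i.d. centered vectors of length at most $\beta$, and suppose its component in every direction has variance at most $\tau^2$. Then with probability at least $1-e^{-t}$,

$$|S|\le E|S|+\{2t(\tau^2+2\beta E|S|)\}^{1/2}+\beta t/3.$$

Apply this with $t=\varepsilon^{-2}$ to $Z$ and to $z$, taking $\beta=2(u/\Lambda)^{1/2}$ and $\tau=\sigma$. Apply it also to $T-ET$, taking $\beta=2u/\Lambda$ and $\tau^2=4u^2/\Lambda$. Outside an event of probability at most $3n^{-\log n}$,

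$$|Z|\le v^{1/2}+\gamma,\qquad|z|\le\gamma,\qquad|T-ET|\le\gamma^2,$$

where $\gamma=C\varepsilon^{-2}(\sigma+\Lambda^{-1/4}u^{1/2})$. In that case

$$|Z|^2+z^2/\varepsilon-T\le\varepsilon^4u+4\varepsilon^{-4}\gamma^2-\varepsilon^3u\le C\varepsilon^{-8}\sigma^2-\varepsilon^3u/2.$$

Let $\Delta$ be the positive part of the left side. We always have $\Delta\le8n/\varepsilon$, so the exceptional event contributes at most $\varepsilon^6n^{-2r}$ to $E\Delta$. Using (a-1), first at $\nu$ and then at any $\Omega\le n$, we obtain

$$E\Delta\le C\varepsilon^6\nu^{-2r},\qquad E\Delta+\sigma^2/\varepsilon\le C\varepsilon^6(\Omega m_k/n+\Omega^{-2r}).\tag{a-2}$$

Put $\ell(\lambda)=|\lambda Y-\alpha|^2$. The number $\hat\lambda$ minimizes $(1-\lambda)^2|Y|^2+2\lambda T$ on $[0,1]$. Up to a term free of $\lambda$, $\ell(\lambda)$ equals this criterion plus $2\lambda(Y\cdot Z-T)$. Hence for $0\le\lambda\le1$,

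$$\ell(\hat\lambda)\le\ell(\lambda)+2(\hat\lambda-\lambda)(|Z|^2-T+|\alpha|z).\tag{a-3}$$

Take $\lambda=0$ and use $2|\alpha||z|\le\varepsilon|\alpha|^2+z^2/\varepsilon$. This gives $\ell(\hat\lambda)\le(1+\varepsilon)|\alpha|^2+2\Delta$, so that

$$E\ell(\hat\lambda)\le(1+\varepsilon)|\alpha|^2+C\varepsilon^6\nu^{-2r}.\tag{a-4}$$

For general $\lambda$, the component of $(\hat\lambda-\lambda)Y$ along $\alpha$ shows that

$$|\hat\lambda-\lambda|\,|\alpha|\le\ell(\hat\lambda)^{1/2}+\ell(\lambda)^{1/2}+|z|.$$

So (a-3) gives

$$(1-\varepsilon)\ell(\hat\lambda)\le(1+\varepsilon)\ell(\lambda)+2\lambda(T-|Z|^2)+2\Delta+4z^2/\varepsilon.$$

Now $E(T-|Z|^2)\le\varepsilon^3u+\sigma^2$. For $\nu\le\Omega\le n$, taking expectations and using (a-2) yields

$$E\ell(\hat\lambda)\le(1+3\varepsilon)\{(1-\lambda)^2|\alpha|^2+\lambda^2v\}+C\varepsilon^3\Omega m_k/n+C\varepsilon^6\Omega^{-2r}.\tag{a-5}$$

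On a block, $\mu_q(j)$ is at most $C\nu^{2q}$ and varies by a factor of at most $e^{2q\varepsilon}$. At most $\varepsilon^{-2}$ blocks have $\nu_{kb}\le n$, and on the others the error is exactly the vector of true coefficients. Multiply the block inequalities by $\max_{B_b}\mu_q(j)$ and add. Using (a-4) on all blocks, together with $\nu\ge\rho_k$, gives (11). Using (a-5) when $\nu\le\Omega$ and (a-4) otherwise gives (12). ∎

## REFERENCES

[1] Belomestny, D., Comte, F. and Genon-Catalot, V. (2019). Sobolev-Hermite versus Sobolev nonparametric density estimation on ℝ. *Ann. Inst. Statist. Math.* **71** 29–62.

[2] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

[3] Brenner Miguel, S. and Johannes, J. (2020). Data-driven aggregation in non-parametric density estimation on the real line. arXiv:2001.10910.

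[4] Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

[5] Comte, F., Duval, C. and Sacko, O. (2020). Optimal adaptive estimation on ℝ or ℝ⁺ of the derivatives of a density. *Math. Methods Statist.* **29** 1–31.

[6] Efromovich, S. (1998). Simultaneous sharp estimation of functions and their derivatives. *Ann. Statist.* **26** 273–278.

[7] Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.* **36** 1127–1155.

[8] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[9] Giné, E., Koltchinskii, V. and Zinn, J. (2004). Weighted uniform consistency of kernel density estimators. *Ann. Probab.* **32** 2570–2605.

[10] Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $R^d$. *Probab. Theory Related Fields* **159** 479–543.

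[11] Golubev, G. K. (1992). Nonparametric estimation of smooth probability densities in $L_2$. *Problems Inform. Transmission* **28** 44–54.

[12] Greblicki, W. and Pawlak, M. (1984). Hermite series estimates of a probability density and its derivatives. *J. Multivariate Anal.* **15** 174–182.

[13] Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on ℝ. *Bernoulli* **10** 187–220.

[14] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

[15] Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. *Bernoulli* **12** 351–370.

[16] Schwartz, S. C. (1967). Estimation of probability density by an orthogonal series. *Ann. Math. Statist.* **38** 1261–1265.

[17] Thangavelu, S. (1993). *Lectures on Hermite and Laguerre Expansions.* Princeton Univ. Press.

[18] Walter, G. G. (1977). Properties of Hermite series estimation of probability density. *Ann. Statist.* **5** 1258–1264.
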